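\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}

\begin{document}

\title{Bose--Einstein Condensation under Many Constraints:\\
Large Deviations Probabilities up to a Constant Factor per Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Kafri calculated the exponential decay rate of the probability
that two non-negative linear combinations of independent geometric random
variables both exceed given thresholds. They found seven phases, three of
them condensed. We estimate the probability itself, for any number $d$ of
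such constraints. Up to a factor $C^{\pm d}$, it equals the Chernoff bound
$e^{-I}$ divided by the square root of an explicit $d\times d$ determinant.
The constant $C$ depends only on a positive lower bound for the geometric
parameters. It does not depend on the size of the system, the weights or the
thresholds, so one formula covers all phases and their boundaries. Under the
same assumptions, the Chernoff exponent is in error by at most
$d\ln(1+I/d)+O(d)$, and the leading term of this bound is attained. For fixed
$d$ we also derive the phase diagram in the thermodynamic limit. Away from
phase boundaries, and under non-degeneracy and level spacing conditions, a
phase with $s$ binding constraints and $k$ condensing sites has probability
of order $M^{-(s+k)/2}e^{-I}$, where $M$ is the number of sites.
\end{abstract}

\section{Introduction}

Large deviations theory describes a rare event by the exponential rate at
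which its probability decays with the size of the system. For many purposes
this is too coarse. The designer of a network of queues needs the order of
magnitude of an overflow probability in a network of a given size, and the
requirements to be met may be numerous. The usual refinement of the rate is
a Gaussian approximation around a saddle point, as in the theorem of Bahadur
and Ranga Rao \cite{BR60} and in Ney's work on convex sets in a fixed
dimension \cite{Ney}. It rests on a central limit theorem for the tilted
system. When the event is realized by condensation, a few variables have
macroscopic, non-Gaussian fluctuations after tilting, and that justification
is lost.

Merhav and Kafri \cite{MK} pointed out that such condensation occurs for
independent geometric random variables, which describe ideal Bose gases,
Jackson networks and one-way Markov chains. For two linear inequality
constraints with non-negative weights, they optimized the Chernoff bound in
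the thermodynamic limit and obtained a rate function with seven phases. In
their analysis the weights are functions of the geometric parameter, and the
condensing state is fixed or takes finitely many values.

Related results come from several directions. Large deviations principles for
weighted sums of i.i.d.\ variables, in a fixed dimension and without
steepness, are due to Najim \cite{Najim} and to Ma\"{\i}da, Najim and
P\'ech\'e \cite{MNP}. Condensation under several constraints in homogeneous
systems was studied in \cite{Gross,SEM,Nam}. For the ideal Bose gas with one
constraint, recent large deviations results include \cite{DL,GLS}. Geometric
variables are also used to count lattice points. There, Gaussian formulas
hold under variance and arithmetic conditions \cite{BH}, and lower bounds
that complement the Chernoff bound are known for contingency tables
\cite{BLP} and totally unimodular systems \cite{LY}. Closest to our result is
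the theorem of Barvinok and Rudelson \cite{BRu}, who estimate the volume of a
polyhedron with $d$ equations by a determinant, within a factor $C^d$. Theirs
is the continuous counterpart of our problem, with exponential variables in
place of geometric ones.

In this paper we prove a saddle point formula for the model of \cite{MK} that
is correct up to a constant factor per constraint (Theorem \ref{main}). The
weights are arbitrary non-negative real numbers, the number of constraints is
unrestricted, and no limit is taken. The constant depends only on a lower
bound $p_*>0$ for the geometric parameters, and examples show that neither
this dependence nor the sign condition can be dropped. The main difficulty is
the lower bound. In the continuous case it follows from log-concavity, which
a weighted sum of integer variables does not possess. We then recover the
rate function and the phases of \cite{MK}, for any fixed number of
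constraints, and under regularity conditions we find the power of the system
size that multiplies the Chernoff bound in each phase.

Section 2 describes the results informally. Section 3 contains the main
theorem, and Section 4 the phase diagram. Section 5 is devoted to
applications. Two lemmas are proved in the Appendix.

\section{Informal Description of the Results}

Let $n_1,\ldots,n_M$ be independent occupation numbers with
\[
\Pr\{n_i=n\}=(1-p_i)p_i^n,\qquad n=0,1,2,\ldots
\]
An example to keep in mind is a line of $M$ servers with service rates
$\mu_i$, fed at rate $\alpha<\min_i\mu_i$, whose steady state has
$p_i=\alpha/\mu_i$. To site $i$ we attach a vector $a_i$ of $d$ non-negative
weights, and we consider the event
\begin{equation}\label{event}
\bX=\Big\{\sum_{i=1}^M n_ia_i\ge b\Big\},\qquad b\in\R^d,
\end{equation}
where the inequality is meant coordinatewise. With $a_i=(1,1/\mu_i)$, the
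event says that the number of customers and the estimated delay are both
large.

The Chernoff bound $\Pr\{\bX\}\le e^{-I}$ comes from replacing $p_i$ by
$q_i=p_ie^{\theta\cdot a_i}$, where the numbers $e^{\theta_j}\ge1$ are
fugacities. At the optimal fugacities, the mean of each binding constraint
sits on its threshold. We move them slightly, so that the mean of every
constraint $j$ exceeds its threshold by $1/\theta_j$. This is the saddle point
obtained by including the poles $1/\theta_j$ of the Laplace inversion
integral in the exponent, a familiar device in one dimension \cite{Hel}. Let
$\Sigma$ be the covariance matrix of the constraints at this point, and let
$\Theta=\mathrm{diag}(\theta_j)$. Our main result is
\[
\Pr\{\bX\}=\frac{e^{-I+O(d)}}{\sqrt{\det(\Id+\Theta\Sigma\Theta)}},
\]
where the implied constant depends only on a lower bound for the $p_i$.

The determinant detects the phase. Suppose that $d$ is fixed and $b$ is
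proportional to $M$. A constraint that does not bind contributes a factor of
order one. A binding constraint contributes the ordinary variance, of order
$M$. A condensing site has variance of order $M^2$, and so contributes a
further factor $M$. For two constraints, under the conditions of Theorem
\ref{pref}, the outcome is as follows.
\begin{center}
\begin{tabular}{lccc}
Phase in \cite{MK} & Binding constraints & Condensing sites &
Order of $e^{I}\Pr\{\bX\}$\\ \hline
0 & 0 & 0 & $1$\\
3 and 5 & 1 & 0 & $M^{-1/2}$\\
4 and 6 & 1 & 1 & $M^{-1}$\\
1 & 2 & 0 & $M^{-1}$\\
2 & 2 & 1 & $M^{-3/2}$\\
2c & 2 & 2 & $M^{-2}$
\end{tabular}
\end{center}
The last line is the sub-phase in which two condensates coexist. Near a phase
boundary these powers need not apply, but the determinant formula remains
valid.

\section{Any Number of Constraints}

Let $M,d\ge1$, $0<p_*\le p_i<1$, $a_i\in[0,\infty)^d$ and $b\in\R^d$. We
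always assume that each constraint has at least one non-zero weight. In this
section and in the Appendix, $C$ denotes a constant that depends only on
$p_*$ and may change from line to line.

For $\theta\ge0$ put $q_i=p_ie^{\theta\cdot a_i}$ and
\[
\Lambda(\theta)=\sum_i\ln\frac{1-p_i}{1-q_i},\qquad
I=\sup_{\theta\ge0}\,[\theta\cdot b-\Lambda(\theta)],
\]
with $\Lambda=\infty$ unless all $q_i<1$. The function
$\Lambda(\theta)-\theta\cdot b-\sum_j\ln\theta_j$ is strictly convex on the
bounded open convex set where all $\theta_j>0$ and all $q_i<1$, and it tends
to infinity at the boundary. Throughout this section, $\theta$ is its unique
minimizer, which we call the \emph{saddle point}. Let $Q$ be the product of
the geometric laws with parameters $q_i$. Their means and variances are
\[
x_i=\frac{q_i}{1-q_i},\qquad \sigma_i^2=\frac{q_i}{(1-q_i)^2},
\]
and the saddle point equations read
\begin{equation}\label{saddle}
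\sum_i x_ia_{ij}=b_j+\frac1{\theta_j},\qquad j=1,\ldots,d.
\end{equation}
Finally, set
\[
c_i=(\theta_ja_{ij})_{j\le d},\qquad
\Gamma=\Id+\sum_i\sigma_i^2c_ic_i^T,\qquad D=\det\Gamma .
\]
The coordinates of $c_i$ are non-negative, and their sum is
$\tau_i=\ln(q_i/p_i)\le\ln(1/p_*)$.

\begin{theorem}\label{main}
For every $p_*\in(0,1)$ there is a constant $C$ such that, for all $M,d\ge1$,
all $p_i\in[p_*,1)$, all non-negative weights as above and all $b\in\R^d$,
\[
C^{-d}\,\frac{e^{-I}}{\sqrt D}\ \le\ \Pr\{\bX\}\ \le\
C^{d}\,\frac{e^{-I}}{\sqrt D}.
\]
\end{theorem}

The proof splits each $n_i$ into an even part and a parity bit. Extracting a
Bernoulli component is a standard step in local limit theorems \cite{DM}.
Here its purpose is that a continuous variable can be put in place of the
bit, which turns $n_i$ into an exponential variable. The two lemmas below
allow us to undo this replacement.

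\begin{lemma}\label{upper}
Let $\psi(y)=e^{-(y_1+\cdots+y_d)}$ for $y\ge0$, and $\psi(y)=0$ otherwise.
If $G_i$ are independent geometric variables with parameters $q_i^2$, then
\[
\sup_{y\in\R^d}\E\,\psi\Big(y+2\sum_iG_ic_i\Big)\le C^dD^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lower}
Let $v_1,\ldots,v_M\in\R^r$ satisfy $\sum_iv_iv_i^T=\Id$. Let
$\varepsilon_i$ be independent Bernoulli variables with parameters in
$[p_*/2,1/2]$, standardized to have mean zero and variance one. Let
$f:\R^r\to[0,\infty)$ be a Borel function such that
\begin{equation}\label{lip}
f(w+tv_i)\ge p_*^{|t|+2}f(w)\qquad\text{for all $w\in\R^r$, $t\in\R$ and $i$}.
\end{equation}
Then
\[
\E f\Big(\sum_i\varepsilon_iv_i\Big)\ge
C^{-r}\int_{\R^r}f(w)e^{-C|w|^2}\,dw .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: change of measure.}
Put $I_\theta=\theta\cdot b-\Lambda(\theta)$. For every $\theta'\ge0$,
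convexity and (\ref{saddle}) give
\[
\theta'\cdot b-\Lambda(\theta')\le
\theta'\cdot(b-\nabla\Lambda(\theta))+\theta\cdot\nabla\Lambda(\theta)
-\Lambda(\theta)\le I_\theta+d .
\]
Therefore
\begin{equation}\label{gap}
I-d\le I_\theta\le I .
\end{equation}
Write $\one=(1,\ldots,1)$. By (\ref{saddle}), the vector with coordinates
$\theta_j(\sum_in_ia_{ij}-b_j)$ equals $\one+\sum_i(n_i-x_i)c_i$. Hence
\begin{equation}\label{tilt}
\Pr\{\bX\}=e^{-I_\theta}\Psi,\qquad
\Psi=\E_Q\,\psi\Big(\one+\sum_i(n_i-x_i)c_i\Big),
\end{equation}
and we must show that $C^{-d}\le\Psi\sqrt D\le C^d$.

\smallskip\noindent
\textbf{Step 2: the upper bound.}
Write $n_i=2G_i+B_i$ with $B_i\in\{0,1\}$. Under $Q$ all these variables are
independent, $G_i$ is geometric with parameter $q_i^2$, and $B_i$ has mean
$\beta_i=q_i/(1+q_i)\in[p_*/2,1/2]$. For $u\in\R^M$ define
\[
H(u)=\E\,\psi\Big(\one+\sum_i(2G_i-2\E G_i+u_i)c_i\Big).
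\]
Then $\Psi=\E H(B-\beta)$, and Lemma \ref{upper} gives
\begin{equation}\label{sup}
\Psi\le\sup H\le C^dD^{-1/2}.
\end{equation}

\smallskip\noindent
\textbf{Step 3: a continuous system.}
Let $R_i$ be further independent variables, with density proportional to
$q_i^u$ on $[0,2)$. Then $Y_i=2G_i+R_i$ is exponential with rate
$\ln(1/q_i)$. Since $q_i\ge p_*$, its variance is at most $C\sigma_i^2$. Let
$Y_0\in\R^d$ be independent of these, with density $\psi$, and put
\[
Z=Y_0-\one-\sum_{i=1}^M(Y_i-\E Y_i)c_i .
\]
The vector $Z$ is centered, and its covariance matrix is at most $C\Gamma$.
Its density $f_Z(z)=\E\psi(z+\one+\sum_i(Y_i-\E Y_i)c_i)$ is log-concave by
Pr\'ekopa's theorem. Jensen's inequality and the maximum entropy property of
the Gaussian law give
\[
\ln f_Z(0)\ge\E\ln f_Z(Z)\ge-\tfrac12\ln\det(2\pi eC\Gamma).
\]
As $f_Z(0)=\E H(R-\E R)$, we obtain
\begin{equation}\label{cont}
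\E H(R-\E R)\ge C^{-d}D^{-1/2}.
\end{equation}

\smallskip\noindent
\textbf{Step 4: changing one coordinate.}
Let $e_i$ be the $i$th coordinate vector. We claim that
\begin{equation}\label{Hlip}
H(u+te_i)\ge p_*^{|t|+2}H(u),\qquad t\in\R .
\end{equation}
For $t\ge0$, the non-negativity of $c_i$ gives
$\psi(y+tc_i)\ge e^{-t\tau_i}\psi(y)$. Thus $H(u+te_i)\ge(p_i/q_i)^tH(u)$,
which suffices. For an integer $m\ge1$, the identity
$Q(G_i=n+m)=q_i^{2m}Q(G_i=n)$, $n\ge0$, gives
$H(u-2me_i)\ge q_i^{2m}H(u)$. If $t<0$, write $t=-2m+t'$ with
$m=\lceil|t|/2\rceil$ and $0\le t'<2$. The two estimates together give the
factor $q_i^{2m}(p_i/q_i)^{t'}\ge p_i^{2m}\ge p_*^{|t|+2}$, as claimed.

\smallskip\noindent
\textbf{Step 5: back to the discrete system.}
Let $\nu_i\in[\sqrt{p_*}/2,1/2]$ be the standard deviation of $B_i$. The
quantity $H(\nu_1u_1,\ldots,\nu_Mu_M)$ depends on $u$ only through its
orthogonal projection on the row space of the matrix with columns $\nu_ic_i$.
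Let $r$ be the dimension of this space, so that $1\le r\le d$. Choosing an
orthonormal basis in it, we get vectors $v_i\in\R^r$ with
$\sum_iv_iv_i^T=\Id$ and a function $f$ on $\R^r$ such that
\[
H(\nu_1u_1,\ldots,\nu_Mu_M)=f\Big(\sum_iu_iv_i\Big).
\]
Since $\nu_i\le1$, inequality (\ref{Hlip}) implies (\ref{lip}).

Put $W=\sum_i\nu_i^{-1}(R_i-\E R_i)v_i$, so that the left side of
(\ref{cont}) is $\E f(W)$. The variables $\nu_i^{-1}(R_i-\E R_i)$ are bounded
by $C$, and so are their densities. A theorem of Rudelson and Vershynin
\cite[Theorem 1.1]{RV} states that if a random vector has independent
coordinates with densities at most $K$, then its orthogonal projection on any
$r$-dimensional subspace has density at most $(C_0K)^r$, where $C_0$ is an
absolute constant. Hence $W$ has density at most $C^d$.

Hoeffding's lemma gives $\E e^{y\cdot W}\le e^{C|y|^2}$. Averaging over a
centered Gaussian vector $y$ of small variance, we find
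$\E e^{|W|^2/C}\le2^r$. Together with (\ref{sup}), this shows that for every
$L>0$,
\[
\E f(W)\le C^d\int_{|w|^2\le Ld}f(w)\,dw+C^de^{-Ld/C}D^{-1/2}.
\]
Choose $L$, depending only on $p_*$, so that the last term is at most half
the right side of (\ref{cont}). Then the integral is at least
$C^{-d}D^{-1/2}$. Lemma \ref{lower}, applied to
$\varepsilon_i=(B_i-\beta_i)/\nu_i$, now yields
\[
\Psi=\E f\Big(\sum_i\varepsilon_iv_i\Big)\ge
C^{-r}e^{-CLd}\int_{|w|^2\le Ld}f(w)\,dw\ge C^{-d}D^{-1/2}.\qedhere
\]
\end{proof}

The determinant can be bounded in terms of $I$ and $d$ alone. This tells us
how far the Chernoff bound can be from the truth.

\begin{corollary}\label{chern}
Under the assumptions of Theorem \ref{main},
\[
I\le-\ln\Pr\{\bX\}\le I+d\ln(1+I/d)+Cd .
\]
In particular, if $p_*$ is fixed, $I=O(M)$ and $d=o(M)$, then
$\ln\Pr\{\bX\}=-I+o(M)$.
\end{corollary}

\begin{proof}
The first inequality is the Chernoff bound. For the second, put $L=1+I/d$. It
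suffices to show that $D\le(CL^2)^d$.

Let $\sigma_i^2(t)$ be the variance of the geometric law with parameter
$p_ie^t$. The relative entropy of the tilted law of $n_i$ with respect to the
original one is $K_i=\int_0^{\tau_i}t\,\sigma_i^2(t)\,dt$. By (\ref{saddle})
and (\ref{gap}),
\begin{equation}\label{KL}
\sum_iK_i=I_\theta+d\le I+d=dL .
\end{equation}
The derivative of $1/\sigma_i(t)$ is at most $p_*^{-1/2}$ in absolute value.
Writing $y_i=\sigma_i\tau_i$, we get
\[
K_i\ge\frac{\tau_i}2\int_0^{\tau_i/2}
\frac{dt}{(\sigma_i^{-1}+p_*^{-1/2}t)^2}=\frac{y_i^2}{4+2p_*^{-1/2}y_i}.
\]
Consequently $\sigma_i^2|c_i|^2\le y_i^2\le C(K_i+K_i^2)$.

The matrix $L^2\Id+\sum_{K_i\le L}\sigma_i^2c_ic_i^T$ therefore has trace at
most $CdL^2$, and hence determinant at most $(CL^2)^d$. At most $d$ sites
have $K_i>L$. Adding the term of such a site multiplies the determinant by at
most $1+y_i^2/L^2\le Ce^{2K_i/L}$. By (\ref{KL}), these factors have product
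at most $C^de^{2d}$. The resulting matrix dominates $\Gamma$.
\end{proof}

The following examples show in what sense these results are best possible.
\begin{enumerate}
\item The error $e^{O(d)}$ in Theorem \ref{main} cannot be reduced to
$e^{o(d)}$ by a normalization depending on $d$. The ratio
$e^I\sqrt D\Pr\{\bX\}$ is multiplicative over independent subsystems. For
$M=d=1$ it is not constant, since the probability jumps as $b$ varies while
$I$ and $D$ are continuous.

\item The term $d\ln(1+I/d)$ is attained. Take $p_i=1/2$ and the constraints
$n_j\ge m$ for $j\le d\le M$, where $m\ge1$ is an integer. Then
\[
-\ln\Pr\{\bX\}-I=d\,[(m+1)\ln(m+1)-m\ln m-\ln2]\ge d\ln(1+m),
\]
and $I\le dm$. The same example shows that the conclusion
$\ln\Pr\{\bX\}=-I+o(M)$ can fail when $d$ is proportional to $M$.

\item The constant must depend on $p_*$. For $M=d=1$, $a_1=1$ and $b=p_1$,
the probability is $p_1$, whereas $I=0$ and $D\le5+2\ln(1/p_1)$.

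\item Weights of both signs, and hence equality constraints, are not covered.
The event $\{3n_1\ge1,\ -3n_1\ge-2\}$ is empty, although its Chernoff
exponent and its determinant are finite.
\end{enumerate}

\section{The Phase Diagram}

We now fix $d$, put $b=MU$ with $U\in\R^d$, and let $M\to\infty$. Call
$t_i=(p_i,a_i)$ the \emph{mark} of site $i$; it may depend on $M$. We make
the following standing assumptions.
\begin{itemize}
\item All marks have $p_i>0$ and lie in a compact set
$\calK\subset[0,1)\times[0,\infty)^d$.
\item The distance from any point of $\calK$ to the set of marks tends to
zero.
\item The empirical distribution of the marks converges weakly to a measure
$g$, and the matrix $\int p\,aa^T\,dg$ is non-singular.
\end{itemize}
The setting of \cite{MK} corresponds to $d=2$ and $a=(u(p),v(p))$. For the
moment no uniform lower bound on the $p_i$ is assumed; the relations
(\ref{saddle}), (\ref{gap}) and (\ref{KL}) do not need one.

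For $t=(p,a)$ write $q_\theta(t)=pe^{\theta\cdot a}$, and let $\calA$ be the
compact convex set of those $\theta\ge0$ for which $q_\theta\le1$ on $\calK$.
For $\theta\in\calA$ define
\[
\lambda(\theta)=\int\ln\frac{1-p}{1-q_\theta}\,dg,\qquad
\bU(\theta)=\int\frac{a\,q_\theta}{1-q_\theta}\,dg,\qquad
F(\theta)=\{t\in\calK:q_\theta(t)=1\}.
\]
The integrals may be infinite. The function $\lambda$ is lower semicontinuous
and is strictly convex where finite. Thus
\[
J(U)=\max_{\theta\in\calA}\,[\theta\cdot U-\lambda(\theta)]
\]
has a unique maximizer $\theta^*$. Being finite and convex, $J$ is
continuous.

The next theorem extends the rate function of \cite{MK} to $d$ constraints,
with no restriction on how $F(\theta)$ varies with $\theta$. Its form is the
one to be expected from \cite{Najim,MNP,Gross}.

\begin{theorem}\label{rate}
Under the standing assumptions, $-M^{-1}\ln\Pr\{\bX\}\to J(U)$. A point
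$\theta\in\calA$ equals $\theta^*$ if and only if $\bU(\theta)$ is finite and
\begin{equation}\label{dec}
U=\bU(\theta)+\sum_{l=1}^k\kappa_la^{(l)}-z
\end{equation}
for some $0\le k\le d$, some marks $(p^{(l)},a^{(l)})\in F(\theta)$, some
$\kappa_l>0$, and some $z\ge0$ with $\theta\cdot z=0$.
\end{theorem}

\begin{proof}
Let $\theta_M$ be the saddle point of the system of size $M$. We first show
that
\begin{equation}\label{conv}
I/M\to J(U),\qquad\theta_M\to\theta^*.
\end{equation}
For $0<\gamma<1$, the function $q_{\gamma\theta^*}\le p^{1-\gamma}$ is bounded
away from $1$ on $\calK$. Hence
$\Lambda(\gamma\theta^*)/M\to\lambda(\gamma\theta^*)\le\gamma\lambda(\theta^*)$,
and letting $\gamma\to1$ gives $\liminf I/M\ge J(U)$. On the other hand, the
$\theta_M$ are bounded and every limit point $\bar\theta$ belongs to $\calA$.
Along a subsequence converging to $\bar\theta$, truncation of the
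non-negative integrand gives
$\liminf\Lambda(\theta_M)/M\ge\lambda(\bar\theta)$. By (\ref{gap}),
$\limsup I/M\le\bar\theta\cdot U-\lambda(\bar\theta)\le J(U)$ along that
subsequence. This proves (\ref{conv}).

If the $p_i$ are bounded away from zero, Corollary \ref{chern} now gives the
rate. In general, the Chernoff bound gives one inequality. For the other, let
$0<\delta<1/2$ and couple $n_i$ with a geometric variable $n_i'\ge n_i$ of
parameter $\max(p_i,\delta)$, independently over the sites. Given $\eta>0$,
put $U'=U+\eta\bar a\one$, where $\bar a$ bounds all weights. The sum
$\sum_i(n_i'-n_i)$ is dominated by a sum of $M$ independent geometric
variables of parameter $\delta$, so
\[
\Pr\{\bX\}\ge\Pr\Big\{\sum_in_i'a_i\ge MU'\Big\}-2^M(2\delta)^{\eta M}.
\]
Raising the parameters lowers the Chernoff exponent. By Corollary \ref{chern}
and (\ref{conv}), the first term is therefore at least $e^{-MJ(U')-o(M)}$. It
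dominates the second if $\delta$ is small. Let $\eta\to0$.

To obtain (\ref{dec}), note that $K_i\ge x_i\ln(1/p_i)-1-\ln(1+x_i)$. Since
the $p_i$ are bounded away from $1$, (\ref{KL}) gives $\sum_ix_i=O(M)$. Along
a subsequence, the measure with masses $x_i/M$ at the marks $t_i$ converges
weakly. By (\ref{conv}), outside $F(\theta^*)$ the limit has density
$q_{\theta^*}/(1-q_{\theta^*})$ with respect to $g$. Also $g(F(\theta^*))=0$,
because $\lambda(\theta^*)<\infty$. Divide (\ref{saddle}) by $M$ and pass to
the limit. The part of the measure on the compact set $F(\theta^*)$
contributes a sum of at most $d$ terms $\kappa_la^{(l)}$, by
Carath\'eodory's theorem. The limit $z_j$ of $1/(M\theta_{M,j})$ vanishes
when $\theta_j^*>0$. This is (\ref{dec}).

Conversely, suppose that (\ref{dec}) holds and let $\theta'\in\calA$. By
convexity, the objective at $\theta'$ exceeds that at $\theta$ by at most
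\[
(\theta'-\theta)\cdot(U-\bU(\theta))
=\sum_l\kappa_l(\theta'-\theta)\cdot a^{(l)}-\theta'\cdot z\le0.\qedhere
\]
\end{proof}

The three terms in (\ref{dec}) are the fluid, the condensate and the slack.
Let $S=\{j:\theta_j^*>0\}$ be the set of binding constraints. Since
$\theta^*\cdot(U-\bU(\theta^*))=\sum_l\kappa_l\ln(1/p^{(l)})$, the point $U$
determines whether $k=0$. The phases are thus of three kinds.

\medskip\noindent
\textbf{The phase of zero rate.} Here $S$ is empty, $k=0$ and $J(U)=0$.

\medskip\noindent
\textbf{Fluid phases.} These have $k=0$ and are labeled by a non-empty set $S$.

\medskip\noindent
\textbf{Condensed phases.} These have $k\ge1$ and are also labeled by a
non-empty set $S$.

\medskip
There are at most $2^{d+1}-1$ labels, which is seven for $d=2$. If $\bU$ is
finite on $\calA$, all of them occur. Indeed, take a ray of vectors $\theta$
with support $S$. Its last point in $\calA$ has non-empty $F(\theta)$, and we
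may use (\ref{dec}) there with either $k=0$ or $k=1$.

We can now evaluate the determinant inside a phase. We write $\asymp$ for
equality up to factors bounded away from zero and infinity as $M\to\infty$.

\begin{theorem}\label{pref}
In addition to the standing assumptions, let $p\ge p_*>0$ on $\calK$. Suppose
that $F(\theta^*)$ consists of $k\ge0$ points $t^{(l)}=(p^{(l)},a^{(l)})$,
each of which is the mark of exactly one site $i_l$. Call the other sites
ordinary. Let $\varrho(t)$ be the distance from $t$ to $F(\theta^*)$, with
$\varrho\equiv1$ if $k=0$. Assume that:
\begin{enumerate}
\item[(a)] Equation (\ref{dec}) holds at $\theta^*$ with these $k$ marks, with
all $\kappa_l>0$ and with $z_j>0$ for $j\notin S$. The restrictions of the
$a^{(l)}$ to the coordinates in $S$ are linearly independent.
\item[(b)] For some $c,\eta>0$ we have $1-q_{\theta^*}\ge c\varrho$ on
$\calK$, and the sum of $\varrho(t_i)^{-1-\eta}$ over ordinary sites is
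$O(M)$.
\end{enumerate}
Then, with $I$ the Chernoff exponent of the system of size $M$,
\[
\Pr\{\bX\}\asymp M^{-(|S|+k)/2}e^{-I}.
\]
Moreover, conditionally on $\bX$ and in probability, $n_{i_l}/M\to\kappa_l$
for each $l$, and the largest occupation of an ordinary site is $o(M)$.
\end{theorem}

\begin{proof}
Let $\sum'$ denote summation over ordinary sites. If $k\ge1$ and $t^{(l)}$ is
the point of $F(\theta^*)$ nearest to an ordinary mark $t_i$, then for large
$M$
\[
-\ln q_{\theta_M}(t_i)=-\ln q_{\theta_M}(t^{(l)})-\ln q_{\theta^*}(t_i)
-(\theta_M-\theta^*)\cdot(a_i-a^{(l)})\ge\tfrac c2\varrho(t_i).
\]
Thus $x_i\le\sigma_i=O(1/\varrho(t_i))$ uniformly over ordinary sites, and
this is clear also when $k=0$. By (b), these $x_i$ are uniformly integrable,
so $M^{-1}\sum'x_ia_i\to\bU(\theta^*)$. The equations (\ref{saddle}) with
$j\in S$, together with (a), give $x_{i_l}/M\to\kappa_l$. Those with
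$j\notin S$ then give $1/(M\theta_{M,j})\to z_j>0$.

We have $D=\det\Omega\prod_j\theta_{M,j}^2$, where $\Omega$ is the matrix of
the quadratic form
\[
\sum_j\frac{y_j^2}{\theta_{M,j}^2}+\sum_i\sigma_i^2(a_i\cdot y)^2 .
\]
Uniformly in $y$, this form is comparable to
\[
M|y|^2+M^2\Big[\sum_{j\notin S}y_j^2+\sum_{l=1}^k(a^{(l)}\cdot y)^2\Big].
\]
For the lower bound, use $\sigma_{i_l}\asymp M$, $\sigma_i^2\ge p_*$ and the
non-singularity of $\int aa^Tdg$. The upper bound is immediate if $k=0$.
Otherwise it follows from
$(a_i\cdot y)^2\le2(a^{(l)}\cdot y)^2+2\varrho(t_i)^2|y|^2$, from
$\sigma_i\varrho(t_i)=O(1)$, and from $\sum'\sigma_i=O(M)$.

By (a), the $d-|S|+k$ linear forms in the bracket are independent. Hence
$\det\Omega\asymp M^{2d-|S|+k}$. Since
$\prod_j\theta_{M,j}^2\asymp M^{-2(d-|S|)}$, we obtain $D\asymp M^{|S|+k}$,
and Theorem \ref{main} gives the first assertion.

By the change of measure in (\ref{tilt}), the conditional law given $\bX$ has
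density $\psi/\Psi$ with respect to $Q$, where $\psi\le1$ and
$1/\Psi=O(M^d)$. Put $\gamma=\eta/(1+\eta)$. By (b), ordinary sites have
$\sigma_i=O(M^{1-\gamma})$ and $\sum'\sigma_i^2=O(M^{2-\gamma})$. Fix
$\delta>0$. Bernstein's inequality for sub-exponential variables shows that
the event $|\sum'(n_i-x_i)a_i|>\delta M$ has $Q$-probability
$O(e^{-c'M^\gamma})$ for some $c'>0$. A union bound gives the same estimate
for the event that some ordinary $n_i$ exceeds $\delta M$. Both events remain
negligible after conditioning. So does the event that a constraint $j\in S$
exceeds its threshold by $\delta M$, because on it
$\psi\le e^{-\theta_{M,j}\delta M}$. Therefore
$M^{-1}\sum_ln_{i_l}a^{(l)}\to U-\bU(\theta^*)$ in the coordinates of $S$,
and (a) gives $n_{i_l}/M\to\kappa_l$.
\end{proof}

To return to two constraints, let $a=(u(p),v(p))$, where $u$ and $v$ are
linearly independent, non-negative, non-decreasing Lipschitz functions on
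$[p_*,p_m]$, with $p_m<1$. Let $p_1=p_m>p_2>\cdots>p_M$ be equally spaced
quantiles of a density comparable to $(p_m-p)^\chi$, where $\chi>0$. Only the
mark of site $1$ can belong to $F(\theta)$. Since
$p_m-p_i\asymp(i/M)^{1/(1+\chi)}$ for $i\ge2$, condition (b) holds with any
$\eta\in(0,\chi)$. Condition (a) excludes only the boundaries between phases.
This gives the first five lines of the table in Section 2. The last line is
the case $|S|=k=2$ of Theorem \ref{pref}.

\section{Applications}

In a stable open Jackson network of single-server queues, the stationary
queue lengths are independent and geometric, and the $p_i$ are the
utilizations \cite{Jackson}. Suppose that there are $d$ routes, and that the
delay along a route is estimated by the sum of $n_i/\mu_i$ over its queues.
The event that every route exceeds its deadline has the form (\ref{event}).
If all utilizations are at least $p_*$, Theorem \ref{main} gives its
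probability within a constant factor per route, however the routes overlap.
The constant does not deteriorate in heavy traffic, when some $p_i$ approach
$1$. Nor does one have to locate the bottlenecks beforehand. It is enough to
minimize a convex function of $d$ variables and to evaluate a determinant,
since by (\ref{gap}) the exponent $I$ may be replaced by $I_\theta$.

In a one-way Markov chain, the numbers of self-transitions in the successive
states are independent and geometric. The ideal code length of $n_i$ is an
affine function of $n_i$ with positive slope $\log(1/p_i)$. The buffer
overflow problem of \cite{MK} can therefore be treated, to the same accuracy,
for the simultaneous overflow of $d$ buffers, each of which stores an
arbitrary subset of the code words.

When greater accuracy is needed, formula (\ref{tilt}) provides an unbiased
estimator of $\Pr\{\bX\}$ from samples of $Q$. Since $\psi\le1$, the ratio of
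its second moment to its squared mean is at most $1/\Psi$. Under the
assumptions of Theorem \ref{main}, this is at most
$C^d\sqrt D\le[C(1+I/d)]^d$. For a fixed number of constraints, a number of
samples polynomial in $1+I$ thus suffices for any fixed relative accuracy, in
the condensed phases as well as in the fluid ones.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{upper}]
We combine Fourier inversion with the Brascamp--Lieb inequality, following
the method of \cite{Ball,RV}. In Ball's form \cite{Ball}, the inequality
states that if $\omega_i$ are unit vectors in $\R^d$, $\ell_i>0$ and
$\sum_i\ell_i\omega_i\omega_i^T=\Id$, then
\begin{equation}\label{BL}
\int_{\R^d}\prod_if_i(\omega_i\cdot t)^{\ell_i}\,dt\le
\prod_i\Big(\int_\R f_i\Big)^{\ell_i}
\end{equation}
for all integrable $f_i\ge0$.

Let $h_i=\sigma_ic_i$ for $i\le M$, and let $h_{M+1},\ldots,h_{M+d}$ be the
coordinate vectors of $\R^d$. We ignore zero vectors. Then
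$\sum_ih_ih_i^T=\Gamma$, and the numbers $\ell_i=h_i^T\Gamma^{-1}h_i$ lie in
$(0,1]$ and add up to $d$.

At most $2d$ sites have $\ell_i>1/2$. At each of them, replace $G_i$ by its
difference with an independent copy. This difference takes the value $n$ with
probability $(1-q_i^2)q_i^{2|n|}/(1+q_i^2)$, which is at least half the
probability that $G_i=n$. The replacements therefore cost a factor of at most
$4^d$. Put $\alpha_i=1$ at these sites and for $i>M$, and $\alpha_i=1/2$
otherwise. Then $\alpha_i\ge\max(\ell_i,1/2)$ for all $i$.

Let $t_*=1/\max(1,\ln(1/p_*))$. If $|t|_\infty\le t_*$, then
$|c_i\cdot t|\le1$. The characteristic function $\varphi_i$ of $G_i$ then
satisfies
\[
|\varphi_i(2c_i\cdot t)|^{-2}
=1+\frac{4q_i^2}{(1-q_i^2)^2}\sin^2(c_i\cdot t)
\ge1+\gamma(h_i\cdot t)^2,\qquad\gamma=p_*/3 .
\]
Choose an integrable continuous function $\phi(y)\ge e^{-|y|}$ on $\R$ whose
Fourier transform vanishes outside $[-t_*,t_*]$. A multiple of the
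convolution of $e^{-|y|}$ with a Fej\'er kernel will do. Since
$\psi(y)\le\prod_j\phi(y_j)$, Fourier inversion bounds the supremum in the
lemma by
\[
C^d\int_{|t|_\infty\le t_*}\prod_{i\le M}
\big(1+\gamma(h_i\cdot t)^2\big)^{-\alpha_i}dt
\le(2C)^d\int_{\R^d}\prod_{i\le M+d}
\big(1+\gamma(h_i\cdot t)^2\big)^{-\alpha_i}dt .
\]
Substitute $t=\Gamma^{-1/2}t'$. The Jacobian is $D^{-1/2}$, and
$h_i\cdot t=\sqrt{\ell_i}\,\omega_i\cdot t'$, where the unit vectors
$\omega_i$ satisfy $\sum_i\ell_i\omega_i\omega_i^T=\Id$. Since
$\alpha_i/\ell_i\ge1$, Bernoulli's inequality gives
\[
(1+\gamma\ell_iy^2)^{-\alpha_i}\le(1+\gamma\alpha_iy^2)^{-\ell_i}
\le(1+\gamma y^2/2)^{-\ell_i}.
\]
By (\ref{BL}), the last integral is at most
$(\pi\sqrt{2/\gamma})^dD^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
We bias the variables one after another so as to steer their sum to a target
$w$. This is a discrete version of the drift of a Brownian bridge; see
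\cite{Lehec} for the representation of relative entropy by drifts. The
entropy cost of the steering will cancel against the small volume of the
region in which the final discrepancy lies.

\smallskip\noindent
\textbf{Ordering the vectors.}
Let $T=\max(M-2r,0)$ and $V_j=\sum_{i\ge j}v_iv_i^T$, so that $V_1=\Id$. We
can order the vectors so that $V_1,\ldots,V_{T+1}$ are invertible and
\[
\ell_j:=v_j^TV_j^{-1}v_j\le\frac r{M-j+1}<\frac12,\qquad j\le T .
\]
Indeed, at stage $j$ the numbers $v^TV_j^{-1}v$ of the remaining vectors add
up to $r$, and we take the vector with the smallest one. Then
$\det V_{j+1}=(1-\ell_j)\det V_j>0$. Set $\ell_j=1$ for $j>T$, and
$\rho_j=\ell_j/(1-\ell_j)\le2\ell_j$ for $j\le T$. We have
\begin{equation}\label{sums}
\sum_{j\le M}\ell_j^{3/2}\le4r,\qquad
\sum_{j\le T}\rho_j\le\sum_{j\le T}[\ln(1+\rho_j)+\rho_j^2]
\le-\ln\det V_{T+1}+Cr .
\end{equation}

\smallskip\noindent
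\textbf{The biased law.}
For $|m|\le p_*/2$ there is a law with mean $m$ on the two values of
$\varepsilon_j$. Its Bernoulli parameter lies in $[p_*/4,3/4]$. By Taylor's
formula, its relative entropy with respect to the original law is at most
$m^2/2+C|m|^3$, and its variance is at most $1+C|m|$.

Fix $w\in\R^r$ and put $w_1=w$. For $j=1,\ldots,T$, let
$\delta_j=v_j^TV_j^{-1}w_j$, and let $m_j$ be the point of $[-p_*/2,p_*/2]$
nearest to $\delta_j$. Draw $\varepsilon_j$ with conditional mean $m_j$, and
set
\[
\eta_j=\delta_j-m_j,\qquad w_{j+1}=w_j-(\varepsilon_j+\eta_j)v_j .
\]
For $j>T$, draw $\varepsilon_j$ from its original law, and set
$\delta_j=v_j^TV_{T+1}^{-1}w_{T+1}$ and $\eta_j=\delta_j-\varepsilon_j$.
Denote the resulting law of $\varepsilon$ by $P_w$, its expectation by
$\E_w$, and the original law by $P$. For every value of $\varepsilon$,
\begin{equation}\label{ident}
w=\sum_j(\varepsilon_j+\eta_j)v_j,\qquad
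w_{T+1}^TV_{T+1}^{-1}w_{T+1}=\sum_{j>T}\delta_j^2 .
\end{equation}

\smallskip\noindent
\textbf{Integration over the target.}
Fix $\varepsilon$. The map $w_j\mapsto w_{j+1}$ is continuous and piecewise
affine. It preserves every line parallel to $v_j$, and on such a line it has
slope $1$ where $\eta_j=0$ and slope $1-\ell_j\ge1/2$ elsewhere. Thus
$w\mapsto w_{T+1}$ is a piecewise affine bijection of $\R^r$, whose Jacobian
is almost everywhere at least $2^{-\#\{j:\,\eta_j\ne0\}}$. If $\Phi$ is the
centered Gaussian density with covariance $V_{T+1}$, it follows that
\[
1\ge\int\Phi(w_{T+1})\,2^{-\#\{j:\,\eta_j\ne0\}}\,dw .
\]
Multiply by $P(\varepsilon)f(\sum_j\varepsilon_jv_j)$ and sum over
$\varepsilon$. By (\ref{lip}) and the first identity in (\ref{ident}),
\[
\E f\Big(\sum_j\varepsilon_jv_j\Big)\ge\int f(w)\,
\E_w\Bigg[\frac{P(\varepsilon)}{P_w(\varepsilon)}\,\Phi(w_{T+1})
\prod_{j:\,\eta_j\ne0}\frac{p_*^{|\eta_j|+2}}2\Bigg]dw .
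\]
Let $\zeta(y)=\min(y^2,|y|^3)$. For $j\le T$ we have
$|m_j|^3\le\zeta(\delta_j)$, and $1+|\eta_j|\le C\zeta(\delta_j)$ whenever
$\eta_j\ne0$. For the at most $2r$ indices $j>T$ we have
$1+|\eta_j|\le C(1+\zeta(\delta_j))$. Now use Jensen's inequality, the chain
rule for relative entropy, and the second identity in (\ref{ident}). They
show that the expectation under the integral is at least $e^{-N(w)}$, where
\begin{equation}\label{cost}
N(w)=\frac12\sum_{j\le M}\E_w\delta_j^2+\frac12\ln\det V_{T+1}
+Cr+C\sum_{j\le M}\E_w\zeta(\delta_j).
\end{equation}
It remains to prove that $N(w)\le C(r+|w|^2)$.

\smallskip\noindent
\textbf{The cost of steering.}
The variables $\xi_j=\varepsilon_j-m_j$, $j\le T$, are martingale differences
under $P_w$, bounded by $C$. Since $\varepsilon_j+\eta_j=\delta_j+\xi_j$ and
$V_{j+1}V_j^{-1}w_j=w_j-\delta_jv_j$, we have
\[
V_{j+1}^{-1}w_{j+1}=V_j^{-1}w_j-\xi_jV_{j+1}^{-1}v_j .
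\]
Consequently, for every $j\le M$,
\[
\delta_j=v_j\cdot w-\sum_{i<j,\ i\le T}t_{ji}\xi_i,\qquad
t_{ji}=v_j^TV_{i+1}^{-1}v_i .
\]
The coefficients $t_{ji}$ are deterministic, and they satisfy
\begin{equation}\label{rows}
\sum_{j>i}t_{ji}^2=v_i^TV_{i+1}^{-1}v_i=\rho_i,\qquad
\sum_{i<j,\ i\le T}t_{ji}^2\le2\ell_j .
\end{equation}
The second relation follows by telescoping from the Sherman--Morrison formula
$t_{ji}^2=(1+\rho_i)\,v_j^T(V_{i+1}^{-1}-V_i^{-1})v_j$, using $\rho_i\le1$
and, for $j>T$, the bound $v_j^TV_{T+1}^{-1}v_j\le1$.

By Azuma's inequality and the second relation in (\ref{rows}),
$\E_w|\delta_j-v_j\cdot w|^3\le C\ell_j^{3/2}$. Moreover,
$\zeta(y+y')\le8y^2+8|y'|^3$ and $\sum_j(v_j\cdot w)^2=|w|^2$. Hence, by
(\ref{sums}),
\begin{equation}\label{third}
\sum_j\E_w\zeta(\delta_j)\le C(r+|w|^2).
\end{equation}
The orthogonality of the $\xi_i$ and the first relation in (\ref{rows}) give
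\[
\sum_j\E_w\delta_j^2=|w|^2+\sum_{i\le T}\rho_i\,\E_w\xi_i^2
\le|w|^2+\sum_{i\le T}\rho_i+C\sum_{i\le T}\rho_i\,\E_w|m_i| .
\]
By Young's inequality,
$\rho_i|m_i|\le\rho_i^{3/2}+|m_i|^3\le\rho_i^{3/2}+\zeta(\delta_i)$. Thus
(\ref{sums}) and (\ref{third}) yield
\[
\sum_j\E_w\delta_j^2\le-\ln\det V_{T+1}+C(r+|w|^2).
\]
When this is inserted in (\ref{cost}), the determinants cancel, and
$N(w)\le C(r+|w|^2)$.
\end{proof}

\end{document}
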